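# A sharp duration threshold for causal inference in a single world of connected units

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial follows $N$ interacting individuals for $T$ rounds. Each transition is drawn from one unknown conditional density $q$, given a known summary of the past called the context. The target is the mean outcome of a counterfactual world in which the population follows another intervention for $\tau$ rounds. Bibaut et al. (2021) proposed that $NT$ acts as the sample size in this model. We study when this is true.

We assume that there are finitely many contexts (their number may grow with $N$), that $q$ lies in a convex class of densities bounded above and below, and that the outcome is bounded and sub-Gaussian with variance proxy $v$. Suppose that, with overwhelming probability, the trial and the counterfactual world visit each context nearly fixed numbers of times, in a ratio $\kappa$ bounded away from zero. For every such network and adaptive design, and every nondegenerate class, the minimax squared error for the hardest outcome has order
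$$\min\{1,\ v/\kappa+v(1-\kappa)_+^2D\},$$
where $D$ is the effective dimension of the class. The rate is therefore parametric once the trial contains one full counterfactual world. If a fixed fraction is missing, estimating one mean is as hard as learning all of $q$. The semiparametric efficiency bound shows no such transition.

We also construct a local intervention on a graph of degree four, with polylogarithmic horizon, for which the ordinary average outcome has this transition. With $\beta$-Hölder dependence on $d$ covariates, shortening the trial from $\tau$ to $0.99\tau$ rounds raises the minimax squared error, over all designs, from $O(1/N)$ to order $(N\tau)^{d/(2\beta+d)}/N$.

## 1 Introduction

When individuals interact, a trial on a population yields a single dependent observation. Bibaut et al. (2021) make inference possible by assuming that all $NT$ individual transitions share one conditional law. Their limit theorem takes $T\to\infty$ with $N$ fixed, imposes mixing conditions, and assumes that a second order remainder is negligible. In their applications, however, individuals are plentiful and rounds are scarce. The practical question is how long the trial must run.

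**First motivating example.** A city wants to know how many patients would exceed the capacity of its district hospitals during a twelve-week testing policy. It can afford an eight-week trial, which visits every relevant context many times. Does the large population make up for the four missing weeks?

**Second motivating example.** A platform tests a feature on half of its users and wants to predict the result of a full launch. Users influence one another, and a launch involves twice as many treated transitions per round as the test does. Does this cost only a factor of two in variance?

An influence function calculation suggests that both answers are yes. We show that both can be no. The relevant quantity is the number of complete counterfactual worlds that can be assembled from the observed transitions, and the minimax rate changes when that number crosses one.

### 1.1 Existing work

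**Causal inference with temporal dependence.** For independent Markov trajectories, homogeneity in time lets short trajectories identify long-run values. Kallus and Uehara (2022) give efficient estimators under overlap and conditions on nuisance convergence rates.

**Causal inference in networks.** Van der Laan (2014) treats bounded neighborhoods, and Ogburn et al. (2024) allow degrees to grow in a single-period model. Li and Wager (2022) study contracting network dynamics. Li and Liu (2026) give longitudinal doubly robust inference under localization and nuisance conditions. Kandiros, Harshaw and Sävje (2026) bound the design-based minimax risk of single-period network experiments. None of these works determines the minimax risk as a function of trial duration.

**Reusing and amplifying samples.** Sorting transitions by context into independent stacks is a classical device (Billingsley, 1961). Mandel et al. (2016) replay such stacks to evaluate learning algorithms, and Madhow et al. (2023) use them to analyze adaptively collected data. Axelrod et al. (2020, 2022) enlarge a sample by shuffling in draws from a fitted law. Our estimator combines these two ideas. Lower bounds for sample amplification show that some test detects the enlargement. We need a stronger conclusion: a concentrated statistic whose mean cannot be located to within many of its own standard deviations.

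**Lower bounds for functionals.** Functionals of limited smoothness can fail to be root-$n$ estimable in high dimension (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). Extrapolating an additive statistic to a larger sample can lead to an exponent that varies continuously with the ratio of sample sizes (Orlitsky, Suresh and Wu, 2016; Polyanskiy and Wu, 2019). In our problem the exponent jumps to the full nonparametric one at ratio one.

### 1.2 Contributions and comparison with past work

The main result is Theorem 3, the two-sided bound stated in the abstract. It is nonasymptotic, and its constants do not depend on $N$, $T$, $\tau$, the number of contexts or the network. It needs concentration of the outcome and of the visit counts, but no mixing or degree condition. Theorems 1 and 2 give the two halves for counts that need not be proportional. For the contagion models of Corollary 1, they place the threshold at $T=B\tau$, where $B$ is the largest ratio of counterfactual to trial context frequencies.

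The principal new argument is the lower bound. We thin a hard prior so that the trial cannot detect the thinning but one counterfactual world can. This step adapts the soft covering argument of Wyner (1975) and Han and Verdú (1993). We then show that the log-likelihood ratio of the two mixtures is concentrated under every $q$ in the model, so that it can serve as the outcome.

These theorems concern the hardest outcome, and a particular outcome can be easier. Theorem 4 therefore exhibits the full jump for the average outcome under a local intervention. Proposition 2 shows a polynomial loss below the same threshold for a simple capacity constraint.

### 1.3 Paper organization

Section 2 sets up the problem, and Section 3 gives two structural facts. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats particular targets, and Section 7 treats stopping rules. The longer proofs are in the appendices.

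## 2 Problem formulation

### 2.1 Observed data

The population starts in a known state. In round $t=1,\dots,T$, the experimenter draws treatments $A(t,1),\dots,A(t,N)$ from a known design $g$, which may use the entire past. Then, for $i=1,\dots,N$ in turn, a known function of everything generated so far gives a context $c(t,i)$, and
$$L(t,i)\sim q(\cdot\mid c(t,i)).$$
The context functions encode the network and are otherwise arbitrary. We write $P_q$ for the law of the trial.

Let $\mathcal C$ be the finite set of contexts at which the transition law is unknown. Further contexts with known laws are allowed and are ignored in all counts. We abbreviate $q(\cdot\mid c)$ to $q_c$.

### 2.2 Target parameter

A *world* is a run of the same system for $\tau$ rounds under a known intervention $g^*$. Its law $P_q^*$ is the G-computation formula, whose causal interpretation is given by Bibaut et al. (2021). An *outcome* is a function $Y$ of the world with values in $[0,1]$, and the target is $\Psi_Y(q)=E_q^*Y$.

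For a model $\mathcal Q$ and $0<v\le1$, let $\mathcal Y(v)$ be the set of outcomes such that
$$E_q^*e^{\lambda(Y-\Psi_Y(q))}\le e^{\lambda^2v/2}\qquad\text{for all }\lambda\in\mathbb R,\ q\in\mathcal Q.$$
By Azuma's inequality, this holds with $v=O(\tau/N)$ whenever revealing one treatment or measurement moves the conditional mean of $Y$ by $O(1/N)$. We study
$$R(v)=\sup_{Y\in\mathcal Y(v)}\ \inf_{\widehat\Psi}\ \sup_{q\in\mathcal Q}E_q(\widehat\Psi-\Psi_Y(q))^2 .$$
The estimator may be randomized and may depend on $Y$.

**Remark 1.** Any outcome can be converted into a population average. Add a round in which each individual is treated independently with probability $Y$. The treated fraction has mean $\Psi_Y(q)$ and variance proxy $v+1/(4N)$.

### 2.3 Statistical model

Measurements take values in a standard Borel space with a reference probability measure $\mu$. Throughout, $\mathcal Q$ is a convex set of conditional $\mu$-densities satisfying $\eta\le q\le1/\eta$. With $|\cdot|_2$ the $L_2(\mu)$ norm, two such densities satisfy
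$$\tfrac\eta4|p-p'|_2^2\le\int(\sqrt p-\sqrt{p'})^2d\mu\le \mathrm{KL}(p,p')\le\chi^2(p,p')\le\tfrac1\eta|p-p'|_2^2.\tag{1}$$

Given integers $m_c\ge0$, define the seminorm $\|q\|^2=\sum_cm_c|q_c|_2^2$. Let $H(r)$ be the supremum of $\log|\Theta|$ over finite sets $\Theta\subset\mathcal Q$ that lie within distance $r$ of a point of $\mathcal Q$ and have pairwise distances greater than $r/2$. The *effective dimension* is
$$D=D(\mathcal Q)=\max\big\{1,\ \sup\{r^2:H(r)\ge r^2\}\big\}.$$

Up to constants, $D$ is one plus the minimax squared error for learning $q$ from $m_c$ independent draws in each context (Le Cam, 1973; Birgé, 1983; see Appendix A). For binary measurements, $m=\sum_cm_c$ draws spread over a fine grid in $[0,1]^d$, and a $\beta$-Hölder ball, $D\asymp m^{d/(2\beta+d)}$.

### 2.4 Visit counts

Let $V_c$ and $V_c^*$ be the numbers of visits to $c$ in the trial and in a world. Our assumptions compare them through a ratio $\kappa\ge\kappa_0$, where $\kappa_0\in(0,1)$ is fixed. They may fail with a probability $\alpha$ satisfying
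$$\alpha\le\Big(\frac{ve^{-D}}{1+\kappa}\Big)^{C_0}.\tag{2}$$
Unless stated otherwise, the large constant $C_0$, generic constants $C$, and the constants in $\lesssim$ and $\asymp$ depend only on $\eta$ and $\kappa_0$.

**Example 1: fixed types.** There are $N_c$ individuals whose context is always $c$, and individuals interact through $g^*$ and $Y$. Then $V_c=TN_c$ and $V_c^*=\tau N_c$. Under every design, $\kappa=T/\tau$ and $\alpha=0$.

**Example 2: contagion.** Measurements are infection indicators on a graph of bounded degree. Each individual has a covariate $x$ in a regular grid of $S$ points in $[0,1]^d$, with $O(N/S)$ individuals per point. The context is $(x,z)$, where $z$ ranges over a fixed finite set and records the treatment, the previous status and the number of previously infected neighbors. Under $g$ and $g^*$, treatments are drawn independently given the previous statuses in each neighborhood. Here the counts are random but concentrated.

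## 3 Structural properties of the target parameter

### 3.1 The efficiency bound

**Proposition 1.** Suppose that $E_qV_c>0$ for all $c$. In the model with unrestricted $q$, the variance $\sigma^2_{\rm eff}$ of the canonical gradient of $\Psi_Y$ satisfies
$$\sigma^2_{\rm eff}\le \mathrm{Var}_q^*(Y)\,\max_c\frac{E_q^*V_c^*}{E_qV_c}.$$

*Proof.* For scores $s_c$ centered under $q_c$, the derivative of $\Psi_Y$ is $\mathrm{Cov}_q^*\big(Y,\sum_{t,i}s_{c(t,i)}(L(t,i))\big)$. Write it as $\sum_cE_{q_c}[\psi_cs_c]$ with $\psi_c$ centered. The score sum is a martingale, so its variance in the trial is $\sum_cE_qV_c\,E_{q_c}s_c^2$. The canonical gradient therefore corresponds to $s_c=\psi_c/E_qV_c$, and the derivative in this direction equals $\sigma^2_{\rm eff}$. Cauchy–Schwarz in the world gives
$$\sigma_{\rm eff}^4\le\mathrm{Var}_q^*(Y)\sum_cE_q^*V_c^*\,E_{q_c}s_c^2\le\mathrm{Var}_q^*(Y)\,\sigma^2_{\rm eff}\max_c\frac{E_q^*V_c^*}{E_qV_c}.\qquad\square$$

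If the expected counts have ratio at least $\kappa$, the efficiency bound is at most $v/\kappa$, whether or not $\kappa$ exceeds one.

### 3.2 Stack representation

Let $Z_{c,k}\sim q_c$, for $c\in\mathcal C$ and $k\ge1$, be independent. We call $(Z_{c,k})_{k\ge1}$ the *stack* of $c$.

**Lemma 1.** If the $k$-th visit to $c$ receives the measurement $Z_{c,k}$, a trial has law $P_q$ and a world has law $P_q^*$. Worlds run one after another on unread entries are independent.

*Proof.* The position of the next entry is determined by the entries already read and by independent randomness. That entry is unread, so its conditional law is $q_c$. $\square$

The *$m$-array* is $(Z_{c,k}:k\le m_c)$. Its law is $P_q^m$, and $P_\pi^m$ is the mixture under a prior $\pi$. We use the same symbols for laws and their densities.

## 4 Construction and analysis of the estimator

**Assumption 1 (Coverage).** There are integers $m_c\ge0$ and $n_c\ge\kappa m_c$ such that, for every $q\in\mathcal Q$,
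$$P_q(V_c\ge n_c\text{ for all }c)\ge1-\alpha,\qquad P_q^*(V_c^*\le m_c\text{ for all }c)\ge1-\alpha.$$

Sort the observed measurements into stacks, and return zero if some $V_c<n_c$. To *replay* an $m$-array, simulate a world that reads its measurements from the array and return its outcome. Return zero if the world needs more entries than the array holds.

**Case $\kappa\ge1$.** Cut the stacks into $\lfloor\kappa\rfloor$ disjoint $m$-arrays, replay each, and average.

**Case $\kappa<1$.** Replace $n_c$ by $\min(n_c,m_c)$. Fit $\widehat q$ to the first $\lceil n_c/2\rceil$ entries of each stack, as in Lemma 2 below, and leave those entries in place. Draw $m_c-n_c$ new entries from $\widehat q_c$, and shuffle them uniformly with the other $\lfloor n_c/2\rfloor$ observed entries. Replay the resulting $m$-array.

**Theorem 1 (Upper bound).** Under Assumption 1 and (2), this estimator satisfies, for every $Y\in\mathcal Y(v)$ and $q\in\mathcal Q$,
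$$E_q(\widehat\Psi-\Psi_Y(q))^2\lesssim\min\Big\{1,\ \frac v\kappa+v(1-\kappa)_+^2D\Big\}.$$

## 5 The lower bound and the minimax risk

A shortage in one part of the context space is enough to make estimation hard. Let $\mathcal C'\subset\mathcal C$, and let $\mathcal Q'\subset\mathcal Q$ be a convex class whose members agree outside $\mathcal C'$.

**Assumption 2 (Limited coverage).** There are integers $m_c$ and $0\le n_c\le\kappa m_c$, for $c\in\mathcal C'$, such that, for every $q\in\mathcal Q$,
$$P_q(V_c\le n_c\text{ for all }c\in\mathcal C')\ge1-\alpha,\qquad P_q^*(V_c^*\ge m_c\text{ for all }c\in\mathcal C')\ge1-\alpha.$$
With $m_c=n_c=0$ outside $\mathcal C'$, the class $\mathcal Q'$ contains two points at distance at least one.

**Theorem 2 (Lower bound).** Suppose that Assumption 2 holds, and that (2) holds with $D=D(\mathcal Q')$. Then there is $Y\in\mathcal Y(v)$ such that every estimator satisfies
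$$\sup_{q\in\mathcal Q'}E_q(\widehat\Psi-\Psi_Y(q))^2\gtrsim\min\Big\{1,\ \frac v\kappa+v(1-\kappa)_+^2D(\mathcal Q')\Big\}.$$
The same $Y$ works for all designs that satisfy Assumption 2 with the given integers.

The two bounds match when the counts are nearly proportional.

**Theorem 3 (Minimax risk).** Let $m_c$ be positive integers, and let $\mathcal Q$ contain two points at distance at least two. Put
$$\delta=\tfrac18\min\{1,\max(|1-\kappa|,D^{-1/2})\}.$$
Suppose that, for every $q\in\mathcal Q$, each of the events
$$\{|V_c-\kappa m_c|\le\delta\kappa m_c\text{ for all }c\},\qquad\{|V_c^*-m_c|\le\delta m_c\text{ for all }c\}$$
has probability at least $1-\alpha$, where $\alpha$ satisfies (2). Then
$$R(v)\asymp\min\Big\{1,\ \frac v\kappa+v(1-\kappa)_+^2D\Big\}.$$

In Example 1 with $v=1/(N\tau)$, this reads
$$\sqrt{R(v)}\asymp\min\Big\{1,\ \frac1{\sqrt{NT}}+\Big(1-\frac T\tau\Big)_+\sqrt{\frac D{N\tau}}\Big\}.$$
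The second term is the missing fraction of a world multiplied by the rate for learning $q$.

When the counts are not proportional, the least covered region sets the threshold.

**Corollary 1 (Critical duration).** In Example 2, fix $T$, $\tau$ and $\beta>d/2$, and let $N\to\infty$. Put $D_N=N^{d/(2\beta+d)}$ and assume $D_N\ll S\ll N/D_N$. Let $q_0$ have infection probabilities in $[1/4,3/4]$. Let $\mathcal Q$ consist of the perturbations of these probabilities that, for each $z$, lie in the unit $\beta$-Hölder ball and are bounded by $1/\log N$. Suppose that, uniformly in $c$,
$$\frac{S\,E_{q_0}V_c}{NT}=h(c)+o(1),\qquad\frac{S\,E^*_{q_0}V^*_c}{N\tau}=h^*(c)+o(1),$$
where $h>0$ and $h^*$ are continuous in $x\in[0,1]^d$. With $B=\max h^*/h$ and constants independent of $N$,
$$R(1/N)\asymp\begin{cases}N^{-1}&\text{if }T>B\tau,\\ N^{-2\beta/(2\beta+d)}&\text{if }T<B\tau.\end{cases}$$

Here $h$, and hence $B$, depends on the design and may depend on $T$. To protect against the hardest outcome, a design must first achieve $T\ge B\tau$. Reducing the variance of the canonical gradient is no substitute.

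## 6 The transition for particular targets

### 6.1 The average outcome under a local intervention

Let $N$ be a $d$-th power, and place the individuals at the points $x_i$ of the regular grid in $[0,1]^d$. Measurements are binary, and there are four treatments. Treatments $0$ and $1$ give success probability $p(x_i)$, where $p$ takes values in $[1/4,3/4]$ and $p-1/2$ is an unknown member of the unit $\beta$-Hölder ball. Treatments $+$ and $-$ give the known probabilities $3/4$ and $1/4$.

An intervention is *local* if treatments are drawn independently given the past, and each individual's rule uses only its own history and those of its neighbors. Bibaut et al. (2021, Section 4.1, Example 2) consider interventions of this kind.

**Theorem 4.** Fix $\beta>0$, $d\ge1$ and $\kappa\in(0,1)$. Let $N$ be large and $(\log N)^3\le\tau\le N^{\beta/d}$. There are a graph of maximum degree at most four and a local intervention such that $Y=N^{-1}\sum_iL(\tau,i)$ belongs to $\mathcal Y(2/N)$ and
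$$\inf_{g,\widehat\Psi}\ \sup_pE_p(\widehat\Psi-\Psi_Y(p))^2\quad\begin{cases}\lesssim N^{-1}&\text{if }T=\tau,\\ \asymp N^{-1}(N\tau)^{d/(2\beta+d)}&\text{if }T=\lfloor\kappa\tau\rfloor.\end{cases}$$
The constants depend only on $\beta$, $d$ and $\kappa$.

Under the design that always assigns treatment $0$, Proposition 1 gives an efficiency bound of $O(1/N)$ in both cases. If $\beta>d/2$, then $p$ can also be learned faster than $(NT)^{-1/4}$. Thus bounded overlap, bounded degree and a fast nuisance rate do not suffice to attain even the order of the efficiency bound when the horizon grows.

### 6.2 A capacity constraint

Consider $S$ districts with unrestricted case probabilities $p_c\in[1/4,3/4]$. A world contains $m$ independent person-rounds per district, and the trial contains $\lfloor\kappa m\rfloor$. If $X_c$ is the number of cases in district $c$, the load above capacity is
$$Y=\frac1{Sm}\sum_c(X_c-m/2)_+.$$
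By the bounded differences inequality, $Y\in\mathcal Y(v)$ with $v=1/(4Sm)$.

**Proposition 2.** Let $R_{S,m}$ be the minimax squared error for this target. If $\kappa\ge1$, then $R_{S,m}\le v$. If $0<\kappa<\gamma<1$, then $\liminf_{m\to\infty}R_{S,m}/v\ge S^{1-\gamma}$ for all $S\ge S_0(\kappa,\gamma)$.

## 7 Adaptive stopping rules

The experimenter can see whether the trial has supplied a full world. Simulate worlds one after another on the observed stacks, pausing whenever the next required entry has not yet been observed. By Lemma 1, the completed outcomes are an initial segment of an i.i.d. sequence $Y_1,Y_2,\dots$.

If $Y\in\mathcal Y(v)$, the normal mixture bound of Robbins (1970) shows that, with probability at least $1-\gamma$,
$$\Big|\frac1k\sum_{j\le k}Y_j-\Psi_Y(q)\Big|\le\frac1k\sqrt{v(k+1)\log\frac{k+1}{\gamma^2}}\qquad\text{for all }k\ge1.$$
For known $v$, these intervals are valid at any stopping time, under any design, and without Assumption 1. Conversely, Theorem 2 applies to every procedure that stops by round $T$, so adaptive stopping does not avoid the lower bound.

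## Appendix A. Results on the effective dimension

Both lemmas are versions of classical arguments of Le Cam and Birgé.

**Lemma 2 (Learning).** From $k_c\ge\kappa_0m_c/2$ independent draws in each context, one can construct $\widehat q\in\mathcal Q$ such that $P(\|\widehat q-q\|^2>C(D+x))\le e^{-x}$ for all $x\ge0$ and $q\in\mathcal Q$.

*Proof.* Contracting toward the center of a ball shows, by convexity, that $H$ is nonincreasing. With $s=2\sqrt D$, we therefore have $H(r)\le s^2$ for $r\ge s$. Let $\mathcal G\subset\mathcal Q$ be a maximal set with pairwise distances greater than $s$. Repeatedly covering balls by balls of half the radius shows that at most $e^{(j+1)s^2}$ points of $\mathcal G$ lie within $2^js$ of $q$.

Let $\widehat q$ minimize over $p\in\mathcal G$ the contrast
$$\Gamma(p)=\sum_{c:m_c>0}\frac{m_c}{k_c}\sum_{k\le k_c}\big(|p_c|_2^2-2p_c(Z_{c,k})\big).$$
Choose $p'\in\mathcal G$ within $s$ of $q$. If $\|p-q\|\ge2s$, then $\Gamma(p)-\Gamma(p')$ has mean at least $\frac34\|p-q\|^2$, bounded independent summands, and variance at most $C\|p-q\|^2$. Bernstein's inequality gives $P(\widehat q=p)\le e^{-2\|p-q\|^2/C}$. Summing over dyadic shells, for $u\ge2s$,
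$$P(\|\widehat q-q\|>u)\le e^{-u^2/C}\sum_{p\in\mathcal G}e^{-\|p-q\|^2/C}\le e^{-u^2/C+C's^2}.\qquad\square$$

**Lemma 3 (A hard prior).** If $D\ge6$, there are $r^2\in[\eta D/8,D]$ and a finite set $\Theta\subset\mathcal Q$ with
$$\operatorname{diam}\Theta\le r,\qquad\log|\Theta|\le8r^2/\eta.\tag{3}$$
Under the uniform prior on $\Theta$, every estimator based on the $m$-array has $E\|\widehat\theta-\theta\|^2\ge r^2/128$.

*Proof.* Choose $s^2\in[D/2,D]$ with $H(s)\ge s^2$, and a corresponding set of exactly $\lceil e^{s^2}\rceil$ points. Contract it toward its center by the factor $\sqrt\eta/4$, and put $r=s\sqrt\eta/2$. Then (3) holds and the pairwise distances exceed $r/4$. By (1), the pairwise divergences of the $m$-arrays are at most $s^2/4$. Fano's inequality gives an error probability of at least $1-(s^2/4+\log2)/s^2\ge1/2$. An estimate within $r/8$ of $\theta$ identifies it, which proves the claim. $\square$

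The two lemmas also show that changing the integer weights by factors in $[1/2,2]$ changes $D$ by at most a constant factor.

## Appendix B. Proof of Theorem 1

By Lemma 1, the trial reveals the $n$-array except on an event of probability at most $\alpha$. The loss is at most one, so we may assume that the array is available, at a cost of $\alpha$ in the risk.

**Case $\kappa\ge1$.** Put $K=\lfloor\kappa\rfloor$, and extend each of the $K$ arrays to infinite stacks by independent draws. The replays agree with $K$ independent worlds except with probability at most $K\alpha$. The risk is at most $v/K+(K+1)\alpha\lesssim v/\kappa$.

From now on, let $\varepsilon=1-\kappa>0$. Let $P'$ be the law of the constructed array, and let $P=P_q^m$. Both laws also include the independent randomness of the replay.

**Divergence of the constructed array.** Condition on the entries used to fit $\widehat q$, which have the same law under $P$ and $P'$. In a stack with $n_c<m_c$, we shuffle $f=m_c-n_c\le\varepsilon m_c$ new entries among $M=m_c-\lceil n_c/2\rceil\ge m_c/2$ positions. The likelihood ratio of this stack is the average of $\prod_{k\in I}(\widehat q_c/q_c)(z_k)$ over sets $I$ of $f$ positions.

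Write $\chi_c^2=\chi^2(\widehat q_c,q_c)$, and let $I,I'$ be independent uniform sets. As in Axelrod et al. (2022), the second moment of the likelihood ratio is
$$E(1+\chi_c^2)^{|I\cap I'|}\le(1+\chi_c^2f/M)^f\le\exp(2\varepsilon^2m_c\chi_c^2).$$
The first inequality compares sampling without and with replacement (Hoeffding, 1963, Theorem 4).

By (1), the conditional second moment for the whole array is at most $e^J$, where $J=2\varepsilon^2\|\widehat q-q\|^2/\eta$. Jensen's inequality and Lemma 2 give $\mathrm{KL}(P',P)\le EJ\lesssim\varepsilon^2D$.

**Exhaustion of the array.** Let $\mathcal O$ be the event that the replay runs out of entries, so that $P(\mathcal O)\le\alpha$. Conditional Cauchy–Schwarz gives
$$P'(\mathcal O)\le P(J>t)+\sqrt{e^t\alpha}.$$
For $t=C(D+\log(1/v))$, this is at most $2v$ by Lemma 2 and (2).

**Change of measure.** Put $\phi=(\widehat\Psi-\Psi_Y(q))^2\mathbf 1_{\mathcal O^c}/(4v)$. Under $P$, the replay agrees with a true world on $\mathcal O^c$. Sub-Gaussianity therefore gives $E_Pe^\phi\le\sqrt2$. The entropy inequality $E_{P'}\phi\le\mathrm{KL}(P',P)+\log E_Pe^\phi$ now bounds the risk by $Cv(1+\varepsilon^2D)+2v+\alpha$. $\square$

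## Appendix C. Proof of Theorem 2

### C.1 Intermediate results

We use the method of two fuzzy hypotheses (Tsybakov, 2009). Suppose that two priors satisfy $\pi_0(\Psi\le x)\ge p_0$ and $\pi_1(\Psi\ge x+\Delta)\ge p_1$, and that their data mixtures are within $\delta$ in total variation. Thresholding an estimator at $x+\Delta/2$ shows that its maximal squared error is at least
$$(p_0+p_1-1-\delta)\Delta^2/8.\tag{4}$$

The first lemma is a weighted form of soft covering.

**Lemma 4 (Thinning).** Let $\pi_0$ be a finitely supported prior on laws $P_\theta$, and let $Q$ be a probability law that dominates them. Given numbers $a(\theta)$ and $\gamma>0$, put
$$\delta=e^{-\gamma/2}+2\max_\theta P_\theta\big(\log(P_\theta/Q)>a(\theta)-\gamma\big).$$
If $\delta<1$, there are weights $w_\theta\in\{0\}\cup[e^{-a(\theta)},\infty)$ on the support of $\pi_0$ with $|\sum_\theta w_\theta-1|\le\delta$, whose normalization $\pi_1$ satisfies $\mathrm{TV}(P_{\pi_1},P_{\pi_0})\le\delta$.

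*Proof.* Keep each $\theta$ independently with probability $s_\theta=\min\{1,\pi_0(\theta)e^{a(\theta)}\}$. Give it weight $\pi_0(\theta)/s_\theta$ if it is kept, and zero otherwise. A nonzero weight is at least $e^{-a(\theta)}$. Also $Ew_\theta=\pi_0(\theta)$ and $\mathrm{Var}(w_\theta)\le\pi_0(\theta)e^{-a(\theta)}$.

Split $P_\theta$ according to the event $\mathcal T_\theta=\{P_\theta\le e^{a(\theta)-\gamma}Q\}$. Then
$$E\Big\|\sum_\theta w_\theta P_\theta-P_{\pi_0}\Big\|_1\le\int\Big(\sum_\theta\pi_0(\theta)e^{-a(\theta)}P_\theta^2\mathbf 1_{\mathcal T_\theta}\Big)^{1/2}+2\max_\theta P_\theta(\mathcal T_\theta^c).$$
The integral is at most $e^{-\gamma/2}\int\sqrt{P_{\pi_0}Q}\le e^{-\gamma/2}$. Some realization therefore has $L_1$ error at most $\delta$. Its total weight is within $\delta$ of one, so normalizing adds at most $\delta$ to the $L_1$ error. $\square$

**Lemma 5 (Concentration).** Let $\Theta\subset\mathcal Q$ satisfy (3) with $r\ge1$. Fix $\theta_0\in\Theta$ and nonnegative weights $w_\theta$, not all zero, and put
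$$G(z)=\log\sum_\theta w_\theta P_\theta^m(z)/P_{\theta_0}^m(z).$$
Under $P_q^m$, for every $q\in\mathcal Q$,
$$\mathrm{Var}(G)\le Cr^2,\qquad P(|G-EG|>tr)\le2e^{-t^2/C}\quad(0\le t\le r).$$
The same holds for an $n$-array with $n_c\le m_c$.

*Proof.* Index the entries by $j$, and let $\ell_{\theta j}(z_j)$ be the log-likelihood ratio of $\theta$ to $\theta_0$ at entry $j$. These functions are uniformly bounded, and $\sum_jE_q\ell_{\theta j}^2\le\eta^{-3}r^2$.

Let $G^{(j)}$ be the value of $G$ when $z_j$ is replaced by an independent copy $z'_j$. With $\rho_z(\theta)\propto w_\theta P_\theta^m(z)$ a probability vector,
$$G^{(j)}-G=\log\sum_\theta\rho_z(\theta)e^{\ell_{\theta j}(z'_j)-\ell_{\theta j}(z_j)}.$$
The exponents are bounded, so
$$(G^{(j)}-G)^2\le C\sum_\theta\rho_z(\theta)\big(\ell_{\theta j}(z_j)^2+\ell_{\theta j}(z'_j)^2\big).$$
It follows that
$$U:=\sum_jE[(G^{(j)}-G)^2\mid z]\le C\max_\theta\sum_j\ell_{\theta j}(z_j)^2+Cr^2.$$
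Boundedness also gives $Ee^{C\ell_{\theta j}^2}\le1+C'E\ell_{\theta j}^2$. Bounding the exponential of the maximum by a sum over $\Theta$, and using (3), we obtain $\log Ee^U\le Cr^2$.

The exponential Efron–Stein inequality (Boucheron, Lugosi and Massart, 2003, Theorem 2, with its free parameter equal to $|\lambda|$) gives
$$\log Ee^{\lambda(G-EG)}\le\frac{\lambda^2}{1-\lambda^2}\log Ee^U\qquad(|\lambda|<1).$$
For $|\lambda|\le1/2$ this is at most $C\lambda^2r^2$, which implies both claims. $\square$

### C.2 Proof of the theorem

Under $\mathcal Q'$, the transition laws outside $\mathcal C'$ are known. The trial can therefore be simulated from the $n$-array, except with probability at most $\alpha$. For any two priors on $\mathcal Q'$, the total variation between the trial mixtures exceeds that between the $n$-array mixtures by at most $2\alpha$.

Let $Z$ be the $m$-array of the stacks that generate a world, and let $\mathcal E$ be the event that the world reads all of $Z$. For every $q\in\mathcal Q$, $Z$ has law $P_q^m$ and $P^*_q(\mathcal E)\ge1-\alpha$. On $\mathcal E$, the world determines $Z$.

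**The term $v/\kappa$.** Take $q_0,q_1\in\mathcal Q'$ at distance one. By (1), the Hellinger affinity of their $m$-arrays is at most $e^{-\eta/8}$. Hence there is a set $\mathcal A$ whose probabilities under the two laws differ by at least $1-e^{-\eta/8}$. The outcome $Y=\sqrt v\,\mathbf 1_{\mathcal E}\mathbf 1\{Z\in\mathcal A\}$ belongs to $\mathcal Y(v)$, and $|\Psi_Y(q_1)-\Psi_Y(q_0)|\gtrsim\sqrt v$.

Cut the segment from $q_0$ to $q_1$ into $\lceil\sqrt{2\kappa/\eta}\,\rceil$ equal pieces. Across some piece, $\Psi_Y$ changes by at least $C^{-1}\sqrt{v/\kappa}$. The $n$-arrays at its endpoints have divergence at most $1/2$, and hence total variation at most $1/2$. Now (4) gives a lower bound of order $v/\kappa$.

It remains to obtain a bound of order $\min\{1,v\varepsilon^2D\}$ when $\varepsilon=1-\kappa>0$. We may assume that $\varepsilon\sqrt D$ and $v^{-1/2}$ exceed a sufficiently large constant, since otherwise the first bound suffices.

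**A world carries more information than the trial.** Apply Lemma 3 to $\mathcal Q'$, and let $\pi$ be uniform on $\Theta$. Put
$$K_m(\theta)=\mathrm{KL}(P^m_\theta,P^m_\pi),\qquad K_n(\theta)=\mathrm{KL}(P^n_\theta,P^n_\pi).$$
The $\pi$-average of $K_m-K_n$ is the mutual information gained by extending the $n$-array to the $m$-array $Z$. Reveal the extra entries one at a time. By (1), an entry in context $c$ contributes
$$E\,\mathrm{KL}\big(\theta_c,E[\theta_c\mid\text{earlier entries}]\big)\ge\tfrac\eta4E\big|\theta_c-E[\theta_c\mid Z]\big|_2^2.$$
There are at least $\varepsilon m_c$ such entries. Lemma 3 then gives $E_\pi(K_m-K_n)\ge2b\varepsilon r^2$, with $b=\eta/1024$.

Since $K_m-K_n\le K_m\le r^2/\eta$, the set $\Theta_0=\{K_m-K_n\ge b\varepsilon r^2\}$ has $\pi(\Theta_0)\ge b\eta\varepsilon$. Let $\pi_0=\pi(\cdot\mid\Theta_0)$.

**A thinning that the trial cannot detect.** Apply Lemma 4 to the $n$-arrays with
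$$Q=P_\pi^n,\qquad a(\theta)=K_n(\theta)+2Mr,\qquad\gamma=Mr.$$
Under $P_\theta^n$, the variable $\log(P_\theta^n/P_\pi^n)$ has mean $K_n(\theta)$. Its variance is at most $Cr^2$, by Lemma 5 with $\theta_0=\theta$. Chebyshev's inequality gives $\delta\le e^{-M/2}+2C/M^2$, and we fix the constant $M$ so that $\delta\le1/8$. We obtain weights $w$ and a prior $\pi_1$ with
$$\mathrm{TV}(P_{\pi_1}^n,P_{\pi_0}^n)\le1/8.$$

**A statistic that separates the priors.** Define
$$f(z)=\frac1r\log\frac{\sum_\theta w_\theta P^m_\theta(z)}{P^m_\pi(z)}.$$
The function $rf$ is a difference of two functions covered by Lemma 5. Under every $q\in\mathcal Q$, therefore,
$$\mathrm{Var}(f)\le C,\qquad P(|f-Ef|>t)\le4e^{-t^2/C}\quad(0\le t\le r).\tag{5}$$

If $\theta$ is in the support of $\pi_1$, retaining only its own term in the numerator gives
$$E_\theta f\ge\frac{K_m(\theta)-a(\theta)}r\ge b\varepsilon r-2M\ge\frac{b\varepsilon r}2.\tag{6}$$

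On the other hand, $e^{rf}$ has mean $\sum_\theta w_\theta\le9/8$ under $P_\pi^m$, and $P_{\pi_0}^m\le P_\pi^m/(b\eta\varepsilon)$. Markov's inequality gives
$$P^m_{\pi_0}(f>1)\le\frac{9e^{-r}}{8b\eta\varepsilon}\le\frac2{b\eta\varepsilon r}\le\frac1{16}.$$
With $\pi_0$-probability at least $7/8$, we thus have $P_\theta^m(f>1)\le1/2$. By the variance bound in (5), such $\theta$ satisfy
$$E_\theta f\le C.\tag{7}$$

**The hard outcome.** Put $\Delta=\min\{b\varepsilon r/2,v^{-1/2}\}$. Let $[x]$ denote the truncation of $x$ to $[0,\Delta]$, and set $F=\mathbf 1_{\mathcal E}[f(Z)]$.

We have $\Delta\le r\le\sqrt D$, so $\alpha\le e^{-\Delta^2}$. By (5), for every $q\in\mathcal Q$,
$$P_q^*\big(|F-[E_qf]|>t\big)\le5e^{-t^2/C}\qquad(t\ge0),$$
the probability being zero for $t>\Delta$. Hence $|E_q^*F-[E_qf]|\le C$, and $F$ is sub-Gaussian with a constant variance proxy $C_1\ge1$. It follows that $Y=\sqrt{v/C_1}\,F$ belongs to $\mathcal Y(v)$.

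Since $\Delta$ exceeds a large constant, (6) and (7) separate the values of $\Psi_Y$ by at least $\frac12\Delta\sqrt{v/C_1}$. Apply (4) with $p_0=7/8$, $p_1=1$ and total variation at most $1/8+2\alpha$. The resulting lower bound has order $v\Delta^2\asymp\min\{1,v\varepsilon^2D\}$.

Of the two outcomes constructed, take the one with the larger lower bound. Neither depends on the design. $\square$

## Appendix D. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Round the endpoints of the two count intervals inward to integers. Assumption 1 then holds with ratio $\kappa_-=\kappa(1-\delta)/(1+\delta)$. Assumption 2 holds with $\mathcal Q'=\mathcal Q$ and ratio $\kappa_+=\kappa(1+\delta)/(1-\delta)$. The weights change by factors in $[7/8,9/8]$, so $D$ keeps its order by Appendix A.

We have $|\kappa_\pm-\kappa|\le3\delta\kappa$. If $|1-\kappa|\ge D^{-1/2}$, the choice of $\delta$ gives $(1-\kappa_\pm)_+\asymp(1-\kappa)_+$. Otherwise $\kappa\le2$, and both $(1-\kappa_\pm)_+^2D$ and $(1-\kappa)_+^2D$ are bounded. In either case, Theorems 1 and 2 give the stated order. $\square$

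**Proof of Corollary 1.** Generate treatments and measurements from independent uniform variables. Since $T$, $\tau$ and the degree are bounded, each individual's history depends only on the variables in a ball of bounded size. Each count is therefore a sum of $O(N/S)$ bounded variables with a dependency graph of bounded degree. Using the same variables under $q$ and $q_0$ shows that its mean changes by $o(N/S)$ over $\mathcal Q$.

Color the dependency graph and apply Hoeffding's inequality to each color. For any fixed $\delta>0$ and large $N$, outside an event of probability $e^{-N/(C_\delta S)}$,
$$|SV_c/N-Th(c)|\le\delta,\qquad|SV_c^*/N-\tau h^*(c)|\le\delta\qquad\text{for all }c.$$
The sup-norm entropy of a Hölder ball at radius $u$ is $O(u^{-d/\beta})$, so $D\lesssim D_N$. Condition (2) follows from $N/S\gg D_N$.

For small $\delta$, Assumption 1 holds with a positive constant $\kappa$, which exceeds one if $T>B\tau$. Theorem 1 gives both upper bounds.

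For the lower bounds, choose a value of $z$ and a small cube on which $h^*/h$ is close to $B$. Let $\mathcal Q'$ perturb $q_0$ only there. Assumption 2 holds with a constant $\kappa$, which is below one if $T<B\tau$. The usual hypercube of bumps of width $N^{-1/(2\beta+d)}$ and height of order $N^{-\beta/(2\beta+d)}$ lies in $\mathcal Q'$. Each bump contains many grid points because $S\gg D_N$. Assouad's lemma (Tsybakov, 2009) bounds the learning risk below by a multiple of $D_N$, so Lemma 2 gives $D(\mathcal Q')\asymp D_N$. Theorem 2 completes the proof. $\square$

## Appendix E. Proofs for the particular targets

### E.1 Proof of Theorem 4

Fix $\kappa<\kappa_1<\kappa_2<1$ and $\sigma>0$ such that $\rho^2:=\kappa_2(1+\sigma^2)<1$.

**The graph.** Cut the grid into cubic cells of side $h$, where $h$ is $M_1(N\tau)^{-1/(2\beta+d)}$ rounded up to a multiple of the mesh. Each cell has $s=Nh^d$ individuals, and $s\to\infty$ because $\tau\le N^{\beta/d}$. Group the cells into blocks of $J=\lceil M_2\log N\rceil$ cells. The constants $M_1$ and $M_2$ are chosen below. Only $o(N)$ individuals are left over.

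Join the individuals of each cell by a balanced binary tree, and join the roots within each block by a path. The maximum degree is at most four.

**The hypotheses.** Let $0\le\varphi_j\le1$ be a rescaled copy of a fixed smooth bump, supported inside cell $j$. Choose the bump to equal one on a central cube whose volume fraction exceeds $\max(1/2,\kappa/\kappa_1)$.

The intervention will count successes in the central cubes during the first $\tau'=\tau-O(\log^2N)$ rounds. Let $k$ be the number of measurements counted in a cell, and let $X_j$ be the number of successes. For large $N$ and $T=\lfloor\kappa\tau\rfloor$,
$$s\tau/2\le k\le s\tau,\qquad sT\le\kappa_1k.$$
Put $u=\sigma/\sqrt k$ and $p_\theta=\frac12+\frac u2\sum_j\theta_j\varphi_j$, with $\theta_j=\pm1$. If $M_1$ is large, these functions belong to the model. Moreover,
$$\tau u^2\asymp N^{-1}(N\tau)^{d/(2\beta+d)}\to0.$$

**The thinning.** Consider one block. Let $P_\theta$ be the law of $sT$ coins per cell, with success probability $(1+\theta_ju)/2$ in cell $j$. Assign $T$ coins to each individual $i$, and replace each by a fair coin with probability $1-\varphi_j(x_i)$. Doing this in every block produces all the unknown transitions that any design can observe.

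Apply Lemma 4 with $\pi_0$ uniform on $\{\pm1\}^J$, with $Q$ the law of fair coins, and with
$$a=\kappa_2J\sigma^2/2,\qquad\gamma=(\kappa_2-\kappa_1)J\sigma^2/8.$$
The log-likelihood ratio has mean at most $(\kappa_1+o(1))J\sigma^2/2$. It is a sum of at most $Jk$ independent terms, each with range at most $3u$. Hoeffding's inequality gives $\delta\le3e^{-J/C}$, which is at most $N^{-2}$ if $M_2$ is large.

The support $\Lambda$ of the thinned prior has at most $2e^a$ points. Use the uniform prior independently in all blocks for one hypothesis, and the thinned prior for the other. The trial mixtures are then within $1/N$ in total variation, under every design.

**The intervention.** Assign treatment $0$ for the first $\tau'$ rounds. Each block then computes
$$F=\max_{\xi\in\Lambda}\frac1{Jk}\sum_{j=1}^J\xi_j(2X_j-k),$$
using treatments $0$ and $1$ as bits that neighbors can read. Partial counts move up the trees, the $J$ totals move along the path, and the integer $JkF$ is sent back to every member. This takes $O(\log N)$ stages with $O(\log N)$ bits each, so it fits in the reserved rounds.

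In round $\tau$, each member of the block receives $+$ with probability $G=\min\{1,\sqrt\tau F_+\}$, and $-$ otherwise. Leftover individuals receive $0$ until the last round and then $-$.

Changing one counted measurement moves the conditional mean of $Y$ by at most $s\sqrt\tau/(Nk)\le2/(N\sqrt\tau)$. The counted measurements are independent and number at most $N\tau$, so this conditional mean has variance proxy $1/N$. The last round adds $1/(4N)$. Hence $Y\in\mathcal Y(2/N)$.

**Separation of the targets.** We have $\Psi_Y(p_\theta)=\frac14+\frac\nu2\bar G(\theta)$. Here $\nu\to1$ is the fraction of individuals in blocks, and $\bar G(\theta)$ is the average of $E_\theta^*G$ over blocks.

If the signs of a block lie in $\Lambda$, the corresponding term of $F$ has mean $u$ and variance at most $u^2/(J\sigma^2)=o(u^2)$. Thus $\bar G\ge(1-o(1))\sqrt\tau u$ throughout the support of the thinned prior.

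Under the uniform mixture, each term of $F$ is centered and sub-Gaussian with variance proxy $(u^2+1/k)/J$. The maximal inequality for sub-Gaussian variables gives
$$EF_+\le\sqrt{2\log(2e^a+1)\,(u^2+1/k)/J}=(\rho+o(1))u.$$
By Markov's inequality, $\bar G\le\frac{1+\rho}2\sqrt\tau u$ with prior probability at least $\frac{1-\rho}{1+\rho}-o(1)$. Now (4) gives a lower bound of order $\tau u^2$, as claimed.

**Upper bounds.** Use the design that always assigns $0$. Assumption 1 holds with $m_c=\tau$, $n_c=T$ and $\alpha=0$, and $D\lesssim(N\tau)^{d/(2\beta+d)}$. Theorem 1 gives both upper bounds. $\square$

### E.2 Proof of Proposition 2

For $\kappa\ge1$, replay one world. Now let $\kappa<\gamma<1$, and write $p_c=\frac12+\theta_c/(2\sqrt m)$, truncated to $[1/4,3/4]$.

**The limit experiment.** Fix $S$ and let $m\to\infty$. Add an independent uniform variable on $[0,1]$ to each trial count, which loses no information. By the local limit theorem and Scheffé's lemma, the rescaled count converges in total variation to $Z_c\sim\mathcal N(\theta_c,1/\kappa)$. Mixtures over a fixed prior converge too, by dominated convergence. The central limit theorem and uniform integrability give
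$$2\sqrt m\,\Psi_Y\to\frac1S\sum_c\psi(\theta_c),\qquad\psi(\theta)=E[W_+\mid\theta],\quad W\mid\theta\sim\mathcal N(\theta,1).$$

**The priors.** Start from $\theta\sim\mathcal N(0,\sigma^2)$. The posterior variances given $Z$ and given $W$ are $s^2=\sigma^2/(1+\kappa\sigma^2)$ and $a=\sigma^2/(1+\sigma^2)$. Choose $\sigma$ so large that $\gamma':=a/s^2<\gamma$.

Define $\omega>0$ by $e^{-\omega^2s^2}=1/(16S)$, and put
$$u(\theta)=\tfrac12\big(\cos\omega\theta-e^{-\omega^2\sigma^2/2}\big).$$
This function has mean zero and is bounded by one. Let the $\theta_c$ be independent, with density $1+u$ or $1-u$ relative to $\mathcal N(0,\sigma^2)$.

We have $|E[u(\theta)\mid Z]|\le e^{-\omega^2s^2/2}=1/(4\sqrt S)$. The squared Hellinger affinity of the two data mixtures is therefore at least $(1-\frac1{16S})^S\ge15/16$. Their total variation is at most $1/4$.

**Separation of the targets.** The two prior means of $\psi$ differ by
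$$2E[u(\theta)W_+]=e^{-\omega^2a/2}E[W_+\cos(a\omega W)]-e^{-\omega^2\sigma^2/2}EW_+.$$
Two integrations by parts give $E[W_+\cos tW]\sim-\{2\pi(1+\sigma^2)\}^{-1/2}t^{-2}$ as $t\to\infty$. The last term in the display is $O(S^{-1/2})$. The difference thus has magnitude of order $S^{-\gamma'/2}/\log S$, with constants depending on $\kappa$ and $\gamma$.

Under either prior, the standard deviation of $S^{-1}\sum_c\psi(\theta_c)$ is $O(S^{-1/2})$, which is of smaller order. Chebyshev's inequality and (4) give
$$\liminf_{m\to\infty}R_{S,m}/v\gtrsim S^{1-\gamma'}/\log^2S.$$
Since $\gamma'<\gamma$, this lower bound exceeds $S^{1-\gamma}$ for large $S$. $\square$
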